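# Quantile Regression Forests Are Inconsistent under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression forests read the weights of a random forest as an estimate of the conditional distribution of the response. It is proved here that, with a fixed node size, this estimate is wrong in the limit even for Gaussian noise and uniform covariates. The trees are unmodified CART trees that examine $m$ of the $p$ coordinates at each node, $1\le m<p$. The forest multiplies far tail probabilities by a constant $\kappa(p,m)$ strictly between $1/2$ and $1$, which is identified through a product of random matrices. The constant does not depend on the node size, the number of trees, the subsample size or, within a class of smooth light-tailed laws, the noise distribution. For the default $m$ it is below $0.9$. All sufficiently high or low quantiles are therefore estimated inconsistently, even when the same forest is consistent for the mean.

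**Keywords:** quantile regression, random forests, inconsistency, products of random matrices

## 1. Introduction

Let $Y$ be a real response and $X\in[0,1]^p$ a covariate. A random forest (Breiman, 2001) predicts $Y$ by a weighted average $\sum_i w_i(x)Y_i$. Meinshausen (2006) proposed using the same weights for the whole conditional distribution and its quantiles,

$$\hat F(y|x)=\sum_{i=1}^n w_i(x)1_{\{Y_i\le y\}},\qquad \hat Q_\alpha(x)=\inf\{y:\hat F(y|x)\ge\alpha\}.$$

His consistency theorem lets the node size tend to infinity, and he remarks that this might be unnecessary. His experiments, like standard software, keep it fixed. The question is whether the weights of such a forest describe the distribution of $Y$ or only its mean.

**What the Mean Conceals** Small nodes can cause two problems. The weights may concentrate on a few observations, which subsampling cures. Or the weight of an observation may depend systematically on its own response. Under symmetric noise the second effect cancels from the mean. It is shown here that it does not cancel from the quantiles, and its size in the tails is computed.

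**The Mechanism** A large response $y$ takes control of the splits once its node holds about $y^2$ observations. Successive cuts then close in on it according to a random linear recursion, until a last cut isolates it in a thin slab. If the last two cuts use the same coordinate, the slab reaches halfway to a neighbour on both sides, and the observation gets its fair weight. Otherwise one side of the slab is negligible, and it gets half. The main difficulty is that $y$ stays fixed as $n\to\infty$, so this happens below an unbounded number of splits chosen from the same data.

**Earlier Work** Consistency for quantiles is known with growing nodes (Meinshausen, 2006; Elie-Dit-Cosaque and Maume-Deschamps, 2022) and for honest trees (Athey et al., 2019). Scornet et al. (2015) treat the mean for fully grown trees under Gaussian noise, assuming weak dependence between noise and partition. Biau et al. (2008) and Tang et al. (2018) obtain inconsistency for special distributions or tree constructions. Chetverikov et al. (2026) prove it for the standard bootstrap forest with one covariate, where the variance does not vanish.

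Three papers come closest on bias. Wager and Athey (2018, Appendix B) observe numerically that adaptive trees push outliers into corners of the cube. Phelps et al. (2025) compute the leaf volume of a rare binary label for trees restricted to one coordinate. Berkowitz et al. (2025) find biased quantile coverage in Gaussian simulations. None of them proves a limiting bias for the standard algorithm.

Section 2 describes the algorithm and Section 3 the constant. Section 4 states the results, and Section 5 proves the main lemma. Section 6 gives numerical bounds and treats a second convention for the weights.

## 2. Random Forests

Each tree is grown on a bootstrap sample of size $n$, or on a subsample of size $s_n\le n$ drawn without replacement, with $s_n\to\infty$. Let $N$ be the number of distinct observations drawn and $\omega_i$ their multiplicities. Until Section 6, only these observations are considered.

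**Some Notation** For an axis-parallel box $B$, let $\#B$ be the number of observations in it, and put

$$W(B)=\sum_{X_i\in B}\omega_i,\qquad S(B)=\sum_{X_i\in B}\omega_iY_i,\qquad \mu_B=\frac{S(B)}{W(B)},\qquad |B|=N\operatorname{vol}(B).$$

Call $|B|$ the *size* of $B$.

**The Algorithm** A node $A$ is a leaf if $W(A)\le k$ or $\#A=1$. Otherwise $m$ random coordinates are *offered*, in random order. Among the splits $(B,B')$ along these coordinates, the tree maximizes the gain

$$\frac{S(B)^2}{W(B)}+\frac{S(B')^2}{W(B')}-\frac{S(A)^2}{W(A)}=\frac{\{S(B)-\mu_AW(B)\}^2}{W(B)\{1-W(B)/W(A)\}}.\tag{1}$$

Ties go to the coordinate offered first, then to the smaller threshold. The threshold lies halfway between the two neighbouring observations. If $x$ falls in leaf $A$, each observation in $A$ gets weight $\omega_i/W(A)$. Averaging over trees gives $w_i(x)$.

Two properties of (1) will be used. For fixed $A$, the gain is a convex function of $(W(B),S(B))$, taken to be infinite unless $0<W(B)<W(A)$. Also, if $E\subset B$ is a slab adjacent to the optimal cut that does not exhaust the observations of $B$, then

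$$(\mu_B-\mu_{B'})\Big\{S(E)-\frac{\mu_B+\mu_{B'}}2\,W(E)\Big\}\ge0.\tag{2}$$

Otherwise moving $E$ to $B'$ would reduce the squared error. This is the usual optimality condition for two-means clustering.

## 3. The Tail Factor

Let $q=p-m+1\ge2$. For $r=1,\dots,q$ define an invertible linear map of $\mathbb R^q$ by

$$M_ru=(u_1+u_r,\ u_1,\dots,u_{r-1},\ u_{r+1},\dots,u_q).$$

Thus $M_1=\operatorname{diag}(2,1,\dots,1)$. The maps preserve the cone $u_1\ge\dots\ge u_q\ge0$. Let $R_0,R_1,\dots$ be independent, each the smallest element of a random $m$-subset of $\{1,\dots,p\}$, and put $V_{t+1}=M_{R_t}V_t$.

The semigroup generated by the maps is *proximal*: $M_1$ has a simple dominant eigenvalue. It is also *strongly irreducible*. To see this, suppose it permutes a finite family of nonzero subspaces. Each is fixed by a power of $M_1$, so it contains $e_1$ or lies in $\{u_1=0\}$. In the second case, some image under an $M_r$ contains $e_1$. If a member $U$ contains $e_1$, then so does each $M_rU$, because $M_re_1$ has nonzero first coordinate. Hence $U$ contains every $M_r^{-1}e_1$, and these span $\mathbb R^q$.

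Two standard results apply to proximal, strongly irreducible products of finitely many matrices, and hence also to the transposes. First, for each $\varepsilon>0$ there are $c,C>0$ such that, for all nonzero $V_0$ and $e$,

$$P\{|\langle e,V_t\rangle|\le \exp(-\varepsilon t)\|e\|\|V_t\|\}\le C\exp(-ct)\tag{3}$$

(Benoist and Quint, 2016, Chapter 14). Second, the direction of $V_t$ has a unique stationary law $\nu$. If the Lyapunov exponent $\gamma$ is positive, then

$$\sum_{t\ge0}E\varphi(V_t)\ \longrightarrow\ \frac1\gamma\iint\varphi(e^{-s}\theta)\,ds\,\nu(d\theta)\qquad\text{as }V_0\to0,\tag{4}$$

for even continuous $\varphi$ with compact support in $\mathbb R^q\setminus\{0\}$ (Kesten, 1974; Guivarc'h and Le Page, 2016). This extends to bounded, compactly supported $\varphi$ whose discontinuities are null for the limit measure.Normalize directions by $\theta_1=1$. Then $\gamma=E\log(1+\theta_{R_0})$, with $\theta\sim\nu$ independent of $R_0$. Since $P(R_0=1)=m/p$ and the event $R_0=2$ also contributes,

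$$\gamma>(m/p)\log2.$$

For $0<s<\log2$, let $n(\theta,s)$ count the $i\le q$ with $\log(1+\theta_i)>s$. Define

$$\pi=\frac1\gamma\int\!\!\int_0^{\log2}\frac{1-\binom{p-n(\theta,s)}m/\binom pm}{n(\theta,s)}\,ds\,\nu(d\theta),\qquad \kappa(p,m)=\frac{1+\pi}2.\tag{5}$$

The integrand is positive and at most $m/p$, with equality if $m=1$. Therefore

$$\frac12<\kappa(p,m)\le\frac12+\frac{m\log2}{2p\gamma}<1,\tag{6}$$

and the middle relation is an equality for $m=1$.

## 4. Inconsistency

**Assumptions** The model has no signal, so no error can be attributed to smoothing.

**Assumption 1** *The pairs $(X_i,Y_i)$ are i.i.d., $X$ is uniform on $[0,1]^p$, and $Y$ is independent of $X$.*

**Assumption 2** *The distribution function $F$ of $Y$ has a positive density $f$ with $(\log f)''$ bounded, and $Ee^{c|Y|}<\infty$ for some $c>0$.*

Gaussian and logistic laws qualify, as does a Gaussian plus any independent bounded variable.

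**Assumption 3** *The integers $k\ge1$ and $1\le m<p$ are fixed. The number of trees is arbitrary and may depend on $n$.*

**Theorem 1** *Under Assumptions 1–3,*

$$\lim_{y\to\infty}\ \limsup_{n\to\infty}\ \left|\frac{E\int\{1-\hat F(y|x)\}\,dx}{1-F(y)}-\kappa(p,m)\right|=0.$$

*There is $c>0$ such that, for every $\alpha<1$ close enough to $1$, some $y_\alpha<F^{-1}(\alpha)$ satisfies*

$$\liminf_{n\to\infty}P\{\hat Q_\alpha(X)\le y_\alpha\}\ge c,$$

*where $X$ is a new covariate. The corresponding statements hold in the lower tail.*

**Proof** The trees have a common law, so one tree suffices for the expectation. Choose one of its $N$ observations at random and call it $z$. Let $\mathcal L$ be its leaf, and let $P_y$ be the law given that its response is $y$. Then

$$E\int\{1-\hat F(y|x)\}\,dx=\int_y^\infty E_t\Big[\frac{|\mathcal L|\,\omega_z}{W(\mathcal L)}\Big]f(t)\,dt.$$

The first claim follows from Lemma 2 below and Fatou's lemma.

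Fix $\kappa<\kappa'<1$ and choose $y_\alpha$ with $1-F(y_\alpha)=(1-\alpha)/\sqrt{\kappa'}$. For $\alpha$ near $1$ and large $n$, Markov's inequality gives

$$P\{\hat Q_\alpha(X)>y_\alpha\}=P\{1-\hat F(y_\alpha|X)>1-\alpha\}\le\sqrt{\kappa'}.$$

For the lower tail, replace $Y$ by $-Y$. ■

**Lemma 2** *Let first $n$ and then $y$ tend to infinity. The $P_y$-probability that $z$ is alone in its leaf tends to one, and*

$$|\mathcal L|\ \longrightarrow\ \tfrac12(\mathcal E+\rho\,\mathcal E')$$

*in law and in expectation. Here $\mathcal E,\mathcal E'$ are standard exponential, $\rho$ is Bernoulli with mean $\pi$, and all three are independent. Moreover $E_y|\mathcal L|\le C\log\log y$ for all $n$ and all large $y$.*

The same forest can be consistent for the mean. If $f$ is symmetric, reflecting all responses leaves the partitions unchanged, so the estimated mean is unbiased. With subsampling, a tree has variance $O(\log^2s_n)$. By Hoeffding's variance bound for U-statistics, the forest mean is consistent if $s_n\log^2s_n=o(n)$ and the number of trees grows faster than $\log^2s_n$.

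## 5. The Leaf of a Large Response

The upper part of the tree is first studied for an ordinary observation. A change of measure carries the conclusions over to $P_y$. The remaining splits are then followed one at a time.

**Conventions** Shifting $Y$ does not change the partitions, so let $EY=0$. Constants $c,C$ depend only on $p,m,k,f$. The scales $b,R,L,y$ are large, and $\Pi$ denotes any factor bounded by a fixed power of the logarithm of the current scale. Within a node, the *clearance* between a point and an axis-parallel hyperplane is the size of the slab of the node between them.

Bootstrap multiplicities are independent Poisson variables conditioned on an event of probability at least $c/\sqrt n$. Their joint law matters only in Lemmas 3 and 4. There they are treated as independent, which is harmless because the concentration bounds fail with probability $O(N^{-3})$, and $N\ge n/2$ except with exponentially small probability.

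**Typical Boxes** Consider the following test functions $g(\omega,Y)$:

$$1,\qquad \omega,\qquad \omega Y,\qquad (f'/f)(Y),\qquad 1_{\{\omega=1\}}(1-|Y\mp2|)_+.$$

The last two single out observations of the *positive* and *negative kind*, those with $\omega=1$ and $\pm Y\in(1,3)$. A box is *$b$-typical* if its observations satisfy $\omega+|Y|\le\log^2b$, and

$$\Big|\sum_{X_i\in B}g(\omega_i,Y_i)-|B|\,Eg\Big|\le(\log b)^7(1+\sqrt{|B|})\tag{7}$$

for each $g$ and each sub-box $B$ of size at most $b^2$. A family of boxes is *separated* if recursive axis-parallel cuts can place its members in distinct cells.

**Lemma 3** *Let $b\le N$. Consider separated families of boxes that are not $b$-typical, each having size at most $b^2$ or at most $b^2$ observations. The largest fraction of observations covered by such a family has expectation $O(1/b)$. This remains true if both tolerances are divided by four.*

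**Proof** A separated family of $K$ boxes can be carved out by $(2p+1)K$ cuts. The partition that these induce on a given point set is determined by the shape of their tree, the coordinates cut, and the counts in the cells. On $2N$ points there are thus at most $\exp(CD_K)$ traces, where $D_K=K\log(e+N/K)$. This counting follows the approach of Lugosi and Nobel (1996).

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives, with probability $1-O(N^{-3})$,

$$\big|\#U-|U|\big|\le C\big(\sqrt{|U|D_K}+D_K\big)\tag{8}$$

for all $K\le N$ and all unions $U$ of $K$ separated boxes.

Set $g$ to zero when $\omega+|Y|$ exceeds its bound. This affects an expected fraction $O(b^{-10})$ of observations and changes $Eg$ by $O(b^{-10})$. Hoeffding's inequality and a union bound over traces extend (8) to sums of $g$, with an extra factor $\log^4b$.

Each atypical box without an affected observation has a sub-box violating (7). Sort these sub-boxes by $g$, sign and $\lfloor\log_2(1+|B|)\rfloor$ into $O(\log b)$ classes. A class of $K$ members forces $D_K/K\ge c\log^3b$. The expected number of atypical boxes is therefore $O(Nb^{-10})$, and (8) bounds the number of their observations. ■

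**End Cuts** CART often cuts near a face of its node (Breiman et al., 1984; Cattaneo et al., 2022). The next lemma shows that few observations are affected. The idea is borrowed from the slow points of Brownian motion (Kahane, 1985).

**Lemma 4** *Let $\exp\{(\log R)^{1/20}\}\le H\le R$. Consider the observations that, in some node of size at least $RH$, have clearance at most $R$ from a face. Their expected fraction is $O\{(\log\log H)^{-3}\}$.*

**Proof** Put $g=(\log\log H)^{1/3}$, $\ell=Rg^9$ and $\ell^*=\ell H^{1/8}$. It suffices to treat left faces in one coordinate $j$.

*Reduction to lists.* The nodes of size at least $RH$ form a tree with at most $N/(RH)$ leaves. Divide its unbranched paths greedily into *stretches* $A_0\supset\dots\supset A_s$ with $|A_0|-|A_s|\le R\sqrt H$. The regions discarded along these paths are disjoint, so there are at most $CN/(R\sqrt H)$ stretches.

For each stretch, take the slab of $A_0$ from its left face to clearance $2R$ beyond the left face of $A_s$. Remove the corresponding slabs of ancestral stretches, and call the remaining box $Q$. These boxes are separated and cover all observations to be counted. By Lemma 3, only $R$-typical $Q$ need be considered.

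List the observations of $Q$ in the order of coordinate $j$, and write $\xi_i=\omega_iY_i$. The left faces of $A_0,\dots,A_s$ divide the list into *pieces*. Every observation to be counted is within $4R$ places of an end of a piece. Indices within $2\ell^*$ of an end of their list are negligible in total and are ignored.

Call an observation *peripheral* if it lies outside the cross-section of $A_s$. This region has relative volume at most $H^{-1/2}$. Consider a run of $r\ge H^{1/4}$ consecutive indices. By (7), those missing from the cross-section of a given $A_i$ number at most $r/2$, and their sum is at most $\sqrt r$ in absolute value.

An index is *slow* if every run of $r\le\ell$ indices containing it has $|\sum\xi_i|\le g\sqrt r$. It is *clean* if no peripheral index is within $H^{1/4}$ places. For a large constant $C_1$, call an index $a$ *guarded* if

(a) the interval $[a,a+R)$ contains a clean slow index, and

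(b) $|\sum_{a+r<i\le a+2r}\xi_i|>C_1g\sqrt r$ for some $r\in[2\ell,\ell H^{1/16}]$.

*Guarded indices force long pieces.* Suppose the piece containing the index in (a) has at most $\ell$ members. The tree cuts it from a node $A$, and by (1) the square root of the gain is at most $C(g+|\mu_A|\sqrt\ell)$. Every other left part $B$ of $A$ must then satisfy

$$|S(B)-\mu_AW(B)|\le C(g+|\mu_A|\sqrt\ell)\sqrt{W(B)}.$$

Taking $B$ to span $\ell^*$ indices and using (7) gives $|\mu_A|\le\Pi/\sqrt{\ell^*}$. Taking $B$ to end at $a+r$ and at $a+2r$ now contradicts (b).

So a guarded index within $4R$ of an end of a piece is within $4R$ of an end of a piece longer than $\ell$. Such indices have fraction $O(R/\ell)=O(g^{-9})$.

*Most indices are guarded.* Fix the covariates, the lists and their peripheral subsets, and let the $\xi_i$ be independent. Call a 4-adic block of length $4^i$ *bad* if it meets a run of length $r\in(4^{i-1},4^i]$ whose sum exceeds $g\sqrt r$ in absolute value. The inequalities of Doob and Rosenthal bound the probability of this by $\varepsilon=Cg^{-10}$.

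Let $\beta_i$ be the probability that a block of length $4^i$ is covered by bad blocks inside it. Such a block is itself bad, or its first and last quarters are both covered. The latter two events are independent. Hence $\beta_{i+1}\le\varepsilon+\beta_i^2$, and $\beta_i\le2\varepsilon$ for all $i$.

The interval $[a,a+R)$ contains a block of length at least $R/8$, and only $O(\log g)$ larger levels matter for slowness. It therefore contains a slow index with probability $1-O(g^{-9})$. The offset of the first slow index from $a$ has a law independent of $a$. So the expected number of $a$ whose first slow index is unclean is at most the number of unclean indices, a fraction $O(H^{-1/4})$.

For (b), let $r$ run over powers of two. This gives $c\log H$ independent trials, each succeeding with probability at least $e^{-Cg^2}=(\log H)^{-o(1)}$ by the Berry–Esseen theorem. Altogether the expected number of unguarded indices is $O(Ng^{-9})$.

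Being guarded depends only on the $\xi_i$ within $\ell^*$ places. By the bounded differences inequality applied to blocks, the expectation is exceeded by $Ng^{-9}$ with probability at most $\exp(-cNg^{-18}/\ell^*)$. The lists and peripheral subsets have at most $\exp\{CN\log R/(R\sqrt H)\}$ possible values, by the count in Lemma 3. A union bound finishes the proof. ■

**Stability of the Path** The *path* consists of the nodes containing $z$. A threshold $t$ in coordinate $j$ has *slack $\Delta$* at a node $A$ if either $j$ is not offered there, or the gain function is below the chosen gain everywhere within distance $\Delta$ of $(W,S)(A\cap\{x_j\le t\})$.

Suppose the data are modified so that the totals of $A$ are preserved, and its left totals change only at thresholds with enough slack to absorb the change. Then the chosen split is unchanged. This fact is used repeatedly below.

Given an interval $I\subset[0,1]$ in coordinate $j$, *collapse* the data by moving every $j$-th coordinate in $I$ to the midpoint of $I$. This only removes candidate splits. The true and collapsed paths agree until a cut along $j$ has a neighbouring observation in $I$. Given the collapsed data and $z$, the other moved coordinates are independent and uniform on $I$.

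**Lemma 5** *Divide $I$ into a middle and two end zones of equal length. Let $A$ be a node of the collapsed path, determined by $z$ and the collapsed data and tree, with at least $r$ observations of each kind in the end zones. Select $r$ of each kind by index. Condition on everything except which of its two mirror positions in $I$ each selected observation occupies.*

*Then the following event has probability at most $C(1+\Delta)/\sqrt r$: the two paths make the same splits down to and including $A$, every middle threshold divides the observations of $A$, and some middle threshold lacks slack $\Delta$ at one of these nodes.*

**Proof** Let $\xi$ be the sum of $(1,Y_i)$ over the selected observations in the left zone. Every pair $(W,S)$ in question is a known vector plus $\xi$. The values of $\xi$ for which no middle threshold beats a collapsed split form a known convex set. On the stated event, $\xi$ is in this set and within $\Delta$ of its boundary.

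Now $\xi$ is a sum of independent bounded vectors, and both eigenvalues of its covariance have order $r$. The Gaussian probability of this boundary region is $O(\Delta/\sqrt r)$. The error of the normal approximation on convex sets is $O(1/\sqrt r)$ (Bentkus, 2005). ■

For $L<N$, let $A[L]$ be the first node of the path with size at most $L$, or the leaf if there is none. Let $\delta_j$ be the distance from $z$ to its nearer face in coordinate $j$, and put $\lambda=(\log L)^{1/10}$. Let $G_L$ be the event that:

(G1) $A[L]$ is $L$-typical when $z$ is omitted, $\omega_z\le\log^2L$, $|A[L]|\ge Le^{-\lambda}$, and each $\delta_j$ is at least $e^{-\lambda}$ times the corresponding side of $A[L]$.

(G2) Every box in $A[L]$ that contains $z$ and has at most $k$ observations has size at most $C\log\log L$.

(G3) For each $j$, every threshold within $(1-1/\log L)\delta_j$ of $z_j$ has slack $\sqrt L\,e^{-3\lambda}$ at every proper ancestor of $A[L]$.

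For $L\ge N$, let $G_L$ be the sure event and $\delta_j=1$. The next lemma replaces a union bound over $\log n$ scales by one that does not involve $n$.

**Lemma 6** *Fix $j$ and a geometric sequence of radii $h$ with ratio at least $1+1/(10\log L)$. For each $h$, let $\mathcal F_h$ determine everything except the $j$-th coordinates of at most $L^{1/3}$ observations other than $z$. Suppose these are known to lie within $h$ of $z_j$ and to satisfy $\omega+|Y|\le\Pi$. If $P(B_h|\mathcal F_h)\le\beta$ for every $h$, then*

$$P\big\{G_L\text{ holds, and }B_h\text{ occurs for some }h\in[\delta_j/L^2,(1-1/\log L)\delta_j]\big\}\le\Pi\beta.$$

*The same is true under $P_y$.*

**Proof** Let $D_h\in\mathcal F_h$ be the event that $h\in[\delta_j/L^2,\delta_j]$ for almost every placement of the hidden coordinates. On $G_L$, for $h$ in the stated range, (G3) shows that no placement changes $A[L]$, so $D_h$ occurs. At most $\Pi$ of the events $D_h$ occur together. Hence $\sum_hP(B_h\cap D_h)\le\Pi\beta$. ■

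**Lemma 7** *Uniformly in $n$, $P(G_L^c)\le C(\log\log L)^{-2}$. The same bound holds under $P_y$ for*

$$L\ge L_y:=y^2\exp\{(2p+20)(\log y)^{1/10}\}.$$

**Proof** Under $P$, the bound is proved for the stronger event $G_L^\circ$ in which the tolerances of typicality are halved and the slack is doubled.

*Property (G1).* As $z$ varies, the boxes $A[L]$ are separated, so Lemma 3 gives typicality. Apply Lemma 4 with $H=e^{\lambda/2}$ and $R=L/H$. Since $A[L]$ contains the slab between $z$ and a face of its parent, $|A[L]|\ge L/H$. A second application, with $R=L/H^2$, bounds the $\delta_j$. The failure probability is $O\{(\log\log L)^{-3}\}$.

*Property (G2).* An offending box of size above $v$ contains a box with corner $z$, size at least $4^{-p}v$, and sides that are powers of two times those of $A[L]$. There are $\Pi$ such shapes and orientations. For each, tile the typical nodes $A[L]$ by that shape. A tile holds at most $\Pi$ observations, and boxes based in distinct tiles with equal indices modulo three are separated. By (8), at most $CNe^{-cv}$ separated boxes can have this size and at most $k$ observations. With $v=C\log\log L$, the failure probability is $O(1/\log L)$.

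*Property (G3).* Put $\eta=1/\log L$ and use radii with ratio $1+\eta/10$. Some radius $h$ lies between $(1-2\eta/3)\delta_j$ and $(1-\eta/2)\delta_j$. Apply Lemma 5 with $I=[z_j-h,z_j+h]$, end zones of length $\eta h/4$, and $A$ the last collapsed node of size above $L$. On (G1) the paths agree through $A$, and one may take $r=\lfloor Le^{-3\lambda}\rfloor$. Lemma 6 at scale $L^4$ bounds the probability of a failure on $G^\circ_{L^4}$ by $\Pi e^{-3\lambda/2}$.

Consequently $1-P(G_L^\circ)\le1-P(G^\circ_{L^4})+C(\log\log L)^{-3}$. Iterating gives the first claim.

*Change of measure.* For some $y_0\in[-1,1]$ the same bound holds under $P_{y_0}$, up to a constant. On $G_L^\circ$, let $B$ be the box centred at $z$ whose half-sides are the powers of two in $(\delta_j/4,\delta_j/2]$. Then $|B|\ge cLe^{-(p+1)\lambda}\ge cy^2e^{9\lambda}$.

Raise the response of $z$ to $y$, and lower every other response in $B$ by

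$$s=\frac{\omega_z(y-y_0)}{W(B)-\omega_z}.$$

This preserves $S(B)$ and changes the left totals at thresholds through $B$ by at most $\Pi y$, which is far below the slack. So $A[L]$ and $B$ are unchanged, and the map is injective. Since the test functions are Lipschitz in $Y$, its image lies in $G_L$.

For fixed $B$, covariates and multiplicities, the map is a translation. By Assumption 2 and (7) for $f'/f$, the log likelihood ratio satisfies

$$\sum_{X_i\in B\setminus\{z\}}\log\frac{f(Y_i-s)}{f(Y_i)}\ \ge\ -\Pi s\sqrt{|B|}-Cs^2|B|\ \ge\ -e^{-\lambda}.$$

Thus $P_y(G_L)\ge(1-e^{-\lambda})P_{y_0}(G_L^\circ)$. ■

**Proof of Lemma 2** Put

$$L=L_y,\qquad \lambda=(\log L)^{1/10},\qquad T=\lceil C\log\log y\rceil,\qquad Z=\exp\{\tfrac12(\log y)^{3/4}\}.$$

In Steps 1–6, $N>L^4$ and $G_L\cap G_{L^4}$ holds. Further events of total probability $O(T^{-2})$ will be discarded. For a node $A\subset A[L]$ of the path, let $d_j$ be the clearance of $z$ from its nearer face in coordinate $j$. Let $d$ be the smallest $d_j$ among offered coordinates.

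*Step 1: no other observation of $A[L]$ spans with $z$ a box of size at most $\varepsilon=e^{-(p+3)\lambda}$.*

Let $D\ni z$ be the dyadic box with sides in $(\delta_j/4,\delta_j/2]$. By (G3), moving $z$ within $D$ does not change $A[L]$.

Call a dyadic box *admissible* if $A[L]$ is the same for all positions of $z$ in it, has size at least $Le^{-\lambda}$ and at most $2L$ observations, and has sides at most $4e^\lambda$ times those of the box. Admissibility does not depend on the position of $z$, and each point lies in at most $\Pi$ admissible boxes. Within one of them, the fraction of positions spanning too small a box with some observation is at most $\Pi L\varepsilon/|D|\le\Pi e^{-2\lambda}$. This proves the claim.

*Step 2: put $r=\{\min(d_j,y^2)/y\}^2$. If $r\ge e^{2\lambda}$, a cut of $A$ along $j$ has clearance at least $re^{-2\lambda}/4$ from $z$.*

Suppose the cut is closer and, by symmetry, to the right of $z$. Choose a power of two $h$ corresponding to a clearance in $(r/4,r/2]$, and collapse $I=(z_j+e^{-2\lambda}h,z_j+h]$. The node $A$ is determined by the collapsed data. It is the first node whose split can be realized along $j$ by a threshold in $[z_j,z_j+e^{-2\lambda}h]$.

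Hide the $j$-th coordinates of its observations in $I$, and rescale them to independent uniform variables $U_i$ on $[0,1]$. Put $S_t=\sum_i\omega_iY_i1_{\{U_i\le t\}}$. By (7), these observations number at most $2L$, include at least $cr$ of the positive kind, and satisfy $|\omega_iY_i|\le\Pi$ and $|S_1|\le\Pi\sqrt r$. None of these conditions involves the $U_i$.

Both children of $A$ have mean at most $\Pi/\sqrt r$ in absolute value. By (2) and (7), for one choice of sign the martingale

$$\pm(S_t-tS_1)/(1-t)$$

stays below $\alpha=\Pi e^{-\lambda}\sqrt r$ for $t\le e^{-\lambda}$. Its jumps in this period are at most $\alpha$.

Put $\beta=e^{-\lambda/2}\sqrt r$. Stop at time $e^{-\lambda}$, on leaving $[-\beta,\alpha]$, or when half of the observations of positive kind have been passed. The last happens with probability at most $2e^{-\lambda}$. The stopped value is centred and at most $2\alpha$, so its mean absolute value is at most $4\alpha$ and its second moment is at most $C\alpha\beta$.

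Exit through $-\beta$ therefore has probability at most $4\alpha/\beta$. The predictable variation grows at rate at least $cr$, so time $e^{-\lambda}$ is reached with probability at most $C\alpha\beta e^\lambda/r$. The total is at most $\Pi e^{-\lambda/2}$. Lemma 6 at scale $L^4$ sums this over $h$.

*Step 3: the split when $d\le y^2e^{-\lambda}$.*

Let $B$ be the child containing $z$ in any candidate split. By (7),

$$\Big\{\frac{S(B)^2}{W(B)}+\frac{S(B')^2}{W(B')}\Big\}^{1/2}=\frac{\omega_zy}{\sqrt{W(B)}}+O(\Pi).$$

If $w$ is the smallest available value of $W(B)$, the chosen split thus has

$$W(B)\le w(1+\Pi\sqrt w/y).\tag{9}$$

Suppose also that $d\ge e^\lambda$. Then the chosen $d_j$ and $|B|$ are both $d(1+o(1))$. Moreover $\mu_B\ge cy/d$ and $|\mu_{B'}|\le\Pi/\sqrt d=o(\mu_B)$. For the open slab $E$ between $z$ and the cut, (2) and (7) give

$$W(E)\le\Pi(d/y)^2.$$

If $d\ge ye^\lambda$, this and Step 2 show that the cut has clearance $(d/y)^2e^{O(\lambda)}$ from $z$. If $d\le ye^{-\lambda}$, then $E$ is empty, and the cut is called *tight*.

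*Step 4: the recursion.*

Put $a=\log(y^2/|A|)$, and give coordinate $j$ the *score* $u_j=\log(|A|/d_j)$. A cut along $j$ does not change the other scores. When $e^\lambda\le d\le y^2e^{-\lambda}$, Step 3 shows that the chosen score is within $o(1)$ of the largest offered. It also gives, for the child,

$$a'=a+u_j+o(1),\qquad u_j'=a'+O(\lambda),\tag{10}$$

where the second relation requires $d\ge ye^\lambda$. After a cut with $d<y$, redefine the score of $j$ to be $a'$.

When $d>y^2e^{-\lambda}$, the child has $a'\le\lambda$, and $u_j'\le C\lambda$ by Step 2. All scores in $A[L]$ are at most $\lambda$. Hence scores remain below $\max(a,0)+C\lambda$ up to the first node $A_0$ with $a>\sqrt{\log y}$. At that node $a\le3\sqrt{\log y}$, and the largest score is $a+O(\lambda)$.

Let $A_0,A_1,\dots$ be the rest of the path. Rank coordinates by decreasing score, and let $R_t$ be the best rank offered at $A_t$. The $R_t$ are independent of $A_0$ and have the law of Section 3; continue them independently after the path ends. Let $V_0$ consist of the $q$ largest scores at $A_0$, put $V_{t+1}=M_{R_t}V_t$, and write $v_t=V_t(1)$.

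With probability $1-O(T^{-2})$:

(i) $v_T>2\log y$, and any $\lceil\sqrt T\rceil$ consecutive steps before $T$ include $q$ steps with $R_t=q$.

(ii) For $t\le T$ and $i\le q$, neither $v_t$ nor $v_t+V_t(i)$ is within $(\log y)^{3/4}$ of $\log y$ or of $2\log y$.

Binomial tail bounds give (i). For (ii) it suffices to treat $v_t$ for $t\le T+1$, since $v_{t+1}=v_t+V_t(i)$ with conditional probability at least $c$. As $v_t$ at most doubles in a step, only $t\ge\frac13\log_2\log y$ matters.

Put $s=\lfloor\frac18\log_2\log y\rfloor$ and write $v_t=\langle e,V_{t-s}\rangle$, where $e$ is the first row of the product of the last $s$ matrices. Let $e'$ be an independent copy of $e$. By Cauchy–Schwarz, the squared probability of hitting a given window is at most the probability that both copies hit it. In that case

$$|\langle e-e',V_{t-s}\rangle|\le4(\log y)^{-1/8}\|V_{t-s}\|.$$

If $e\ne e'$, then $\|e-e'\|\ge1$ because the entries are integers, and (3) bounds the probability by $C(\log y)^{-c}$. The same bound holds for $P(e=e')$, by (3) for the transposes and a vector orthogonal to $e'$. Summing over $t$ proves (ii).

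Let $\tau$ be the last $t$ with $v_t<2\log y$. For $t\le\tau$, the value of $a$ and the $q$ largest scores at $A_t$ differ from $v_t$ and $V_t$ by $O\{(\log y)^{2/3}\}$. The remaining scores are $O(\sqrt{\log y})$.

To check this inductively, let $t<\tau$. By (ii), no coordinate already cut with $d<y$ is offered, since that would give $v_{t+1}>2\log y$. Also $Z\le d\le y/Z$ or $d\ge yZ$. Thus (10) applies $M_{R_t}$ to the sorted scores with error $O(\lambda)$. By (i), every entry of $V_{s+\lceil\sqrt T\rceil}$ is at least $v_s$. Comparing with the vector of ones gives

$$\|M_{R_{t-1}}\cdots M_{R_s}\|_\infty\le2^{\lceil\sqrt T\rceil}v_t/v_s.$$

The accumulated error is at most $C\lambda T2^{\sqrt T}\sqrt{\log y}=(\log y)^{0.6+o(1)}$, as required.

*Step 5: the last cut.*

The node $A_\tau$ has size at least $Z$, so the stopping rule has not intervened. The cut leading to it had $d\le y/Z$ and was tight, because $v_\tau\ge v_{\tau+1}/2\ge\log y$. By (i), $v_\tau-v_{\tau-1}\ge(\log y)^{1-o(1)}$, so that cut reduced the size by a factor of at least $Z$. Its coordinate now has rank one.

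Call the coordinate of rank $i\le q$ *ready* if $v_\tau+V_\tau(i)>2\log y$. By (ii), every other coordinate has $d_j\ge Z$. A ready coordinate has either been cut tightly or has $d_j\le1/Z$. By Step 1, $z$ is therefore extreme in $A_\tau$ in exactly the ready coordinates. Each ready coordinate of rank above one has $d_j\le\Pi/Z$, since a tight cut leaves clearance at most $\Pi$ and the latest cut divided this by at least $Z$.

Some ready coordinate is offered at $A_\tau$, by the definition of $\tau$. So $w=\omega_z$ in (9), and the split isolates $z$. All isolating splits have equal gain, and the ready coordinate offered first is used.

Let $\rho$ indicate that this is the coordinate of rank one. If $n'$ coordinates are ready, the probability that some are offered and that rank one comes first is $\{1-\binom{p-n'}m/\binom pm\}/n'$. Sum over the possible values of $\tau$, and apply (4) with starting vector $V_0/(2\log y)\to0$. This gives $P_y(\rho=1)\to\pi$.

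*Step 6: the gaps beside $z$.*

Let $j$ be the coordinate of the last cut and $\mathcal C$ the cross-section of $A_\tau$. Measure clearances in $\mathcal C$. Let $\mathcal E$ be the clearance from $z$ to its neighbour across the last cut. If $\rho=1$, define $\mathcal E'$ likewise for the preceding cut, which has the same cross-section. Then

$$|\mathcal L|=\tfrac12(\mathcal E+\rho\mathcal E')+O(\Pi/Z).\tag{11}$$

Consider the slab with cross-section $\mathcal C$ between clearances $\varepsilon$ and $e^\lambda$ from $z$, on the side of the last cut. If $\rho=1$, consider its mirror image too. Each slab holds $e^\lambda(1+o(1))$ observations, and by Step 1 no observation is nearer. It will be shown that moving their $j$-th coordinates within their slabs changes neither the path nor $\mathcal C$.

Use Lemma 5 with $\Delta=e^{2\lambda}$ and $r=\lceil e^{6\lambda}\rceil$, followed by Lemma 6 at scale $L^4$ and a union bound over $\tau\le T$. The failure probability is at most $\Pi e^{-\lambda}$ in each of the following cases.

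- *Case $\rho=0$, say with the last cut to the right of $z$.* Let $h$ be a power of two of clearance in $[2e^\lambda,4e^\lambda)$, and put $h'=he^{-(p+5)\lambda}$. Take $I=[z_j+h',z_j+h]$, end zones of length $h'$, and $A=A_{\tau-1}$. The zones hold enough observations because the cross-section of $A$ is at least $Z$ times that of $A_\tau$. The slab lies in the middle of $I$, so the slack protects every split before the last.

- *Case $\rho=1$.* Take $I=[z_j-h,z_j+h]$, where $h$ is a power of two of clearance in $[\sqrt Z,2\sqrt Z)$. Use end zones of length $h/2$ and $A=A_{\tau-2}$. The slack protects every split before the last two. After the move, (7) still holds with tolerance $e^{O(\lambda)}$. Since $Z\le d\le y/Z$ at $A_{\tau-1}$, the argument of Step 3 still forces a tight cut there, and the gains of tight cuts have not changed.

In both cases $z$ remains extreme in the same coordinates, so the last split is also unchanged.

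Now fix an outcome $o$, consisting of $j$, $\rho$, the side of the last cut, and $\mathcal C$. Given all coordinates other than the $j$-th, only finitely many $\mathcal C$ are possible. Condition on everything except the $j$-th coordinates within the slabs belonging to $o$.

Let $D_o$ be the event that these slabs have the counts above, and that every placement isolates $z$ with outcome $o$, has its neighbours in the slabs, and satisfies (11). The events $D_o$ are disjoint, and their union has probability $1-O(T^{-2})$. Each $D_o$ is determined by its conditioning, so given $D_o$ the hidden coordinates are still independent and uniform. The gaps therefore converge, in law and in expectation, to independent standard exponentials, uniformly in $o$.

*Step 7: the discarded events.*

For all $n$ and all $v\ge CT$,

$$P_y(|\mathcal L|>v)\le Cv^{-2}.$$

To see this, put $L'=\exp\exp(v/C)$. If $L'<N$, apply (G2) and Lemma 7 at scale $L'$. If $L'\ge N$, a leaf of size above $v$ contains one of $(C\log N)^p$ boxes with corner $z$, sides that are powers of two, and size at least $4^{-p}v$. Each has at most $k$ observations with probability at most $Ce^{-cv}$, which suffices.

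Hence $E_y|\mathcal L|\le CT$, and events of probability $O(T^{-2})$ contribute only $O(1/T)$ to this expectation. ■

## 6. Numerical Bounds

**The Default Setting** Let $m=\max(1,\lfloor p/3\rfloor)$. After any step with $R_t\ge2$, the normalized vector has $\theta_2\ge1/2$. Also $P(R_t=2)=(1-m/p)m/(p-1)$. Therefore

$$\gamma\ge\frac mp\Big\{\log2+\frac p{p-1}\Big(1-\frac mp\Big)^2\log\frac32\Big\}\ge\frac mp\Big(\log2+\frac49\log\frac32\Big).$$

By (6), $\pi<0.8$ and $\kappa<0.9$ for every $p\ge2$. The default forest loses more than a tenth of the far tail.

**Weights on All Observations** Formula (4) of Meinshausen (2006) counts each of the $n$ original observations once in its leaf, whether or not it was drawn for that tree. Without resampling, this agrees with the weights above. With the bootstrap, the constant changes. Put

$$\phi(\rho)=\frac1e+(e-1)\Big\{1-\Big(\frac{2e-2}{2e-1}\Big)^{1+\rho}\Big\},\qquad \phi(0)\approx0.7552,\quad\phi(1)\approx1.0552.$$

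**Theorem 8** *Use the bootstrap and these weights, under Assumptions 1–3. As first $n$ and then $y$ tend to infinity, all limit points of the ratio in Theorem 1 are within $\varepsilon_k$ of*

$$(1-\pi)\phi(0)+\pi\phi(1),$$

*where $\varepsilon_k\to0$ as $k\to\infty$. For the default $m$ this number is below $0.996$, so the quantile statement of Theorem 1 holds for every sufficiently large fixed $k$.*

**Proof** The $n-N$ observations not drawn are independent of the tree, and $(n-N)/N\to a=1/(e-1)$. Let $J_A$ be their binomial count in leaf $A$. If $z$ is the only drawn observation in its leaf, $N$ times its expected integrated weight is

$$|\mathcal L|\,E\frac1{1+J_{\mathcal L}}=\frac{1-e^{-a|\mathcal L|}}a+o(1).$$

In every case it is at most $|\mathcal L|$. By Lemma 2, the drawn observations contribute $E\phi(\rho)-1/e$ to the ratio. By independence, the others contribute

$$E\sum_A\operatorname{vol}(A)\frac{J_A}{\#A+J_A}.$$

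The tree is a pruning of the tree with node size one. Apply (G1) to the latter with $L=\sqrt k$. Typical cells $A[L]$ of size at least $Le^{-\lambda}$ cover all but a vanishing fraction of the observations as $k\to\infty$, and hence of the volume. Each lies within a leaf of the pruned tree.

So, outside a vanishing volume, leaves are large and satisfy $\#A\sim|A|$ and $J_A\sim a|A|$. The last display tends to $a/(1+a)=1/e$. ■

The analysis has limits. It gives no practical bound on how close to one $\alpha$ must be, and it does not describe central quantiles. The case $m=p$ is not covered. The node size is a condition on the parent node, as in the `randomForest` package. Trees constrained to have large children, or to make the balanced splits assumed in Meinshausen's theorem, follow a different recursion and are not treated.

## 7. Conclusions

With a fixed node size, the weights of a random forest do not reproduce the distribution of the response. A very large or very small response is isolated in a leaf that has, with positive probability, only half of its fair expected volume. The loss is governed by a linear recursion that depends only on the dimension and on the number of coordinates offered.

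This happens for Gaussian noise, where the estimated mean shows no bias at all. More trees and smaller subsamples do not remove it, because it is present in the expectation of every tree.
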